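# Planar TV and ICTV denoising are BV-norm continuous at bounded SBV images, with applications to bilevel learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study parameter learning with the total variation cost of De los Reyes, Schönlieb and Valkonen when the denoising model is not smoothed. On a rectangle, we prove that TV and ICTV denoising are continuous in the norm of $BV$, jointly in the datum and the positive weights. This holds at every bounded $SBV$ datum, along uniformly bounded perturbations. The learning objective is then continuous, and its minimisers over compact sets of positive weights are stable. The $SBV$ assumption cannot be dropped: for a continuous $BV$ training pair, one TV weight reconstructs the ground truth exactly, while no other positive weight does better than a constant image. For TV denoising of $C^2$ training pairs with vanishing normal derivatives, the Huberised objective is locally Lipschitz and has one-sided derivatives at every positive weight.

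## 1. Introduction

Variational denoising replaces a noisy image $f$ by the minimiser $u$ of $\frac12\|u-f\|_{L^2}^2+R(u)$. We consider the total variation (TV) regulariser of Rudin, Osher and Fatemi [20] and the infimal-convolution (ICTV) regulariser of Chambolle and Lions [10]. In bilevel learning [12, 17], the weights in $R$ are chosen to bring $u$ as close as possible to a ground truth $f_0$.

De los Reyes, Schönlieb and Valkonen [13] proposed to measure this distance by the Huberised total variation of $u-f_0$. In their experiments this often gave better images than least squares. They derive optimality conditions for a smoothed denoising model whose solutions lie in $H^1$. In function space, however, this smoothing hides the edges from the cost. If $f_0$ is piecewise constant and $u\in H^1$, the cost equals
$$
\int_\Omega|\nabla u|_\gamma\,dx+|Df_0|(\Omega),
$$
so the choice of weights does not depend on $f_0$ at all. For images with edges one needs the exact model.

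The first question about the exact model is whether the cost depends continuously on the weights and the data. This is a question about the *norm* of $BV$, and the usual stability theory does not answer it. That theory gives convergence in Lebesgue spaces [1], strict convergence, and convergence of level lines [8, 16]. A slightly displaced edge, or a fine staircase in place of a ramp, is a small error in all these senses and a large one in $BV$.

It is also known that denoising creates no new jumps [6, 9, 21], and that TV denoising preserves $W^{1,1}$ on convex domains [18]. These results concern a single solution and do not compare the derivatives of two. In [14], the positivity of optimal weights and the removal of the smoothing are treated for a version of the cost with finitely many test functions. Sensitivity results for the unsmoothed model in finite dimensions are given in [15].

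We prove three results on a rectangle.

1. TV and ICTV denoising are continuous in the $BV$ norm at every bounded $SBV$ datum and all positive weights, along uniformly bounded perturbations of the datum (Theorem 3.1). No regularity of the edges and no nondegeneracy of the solution is assumed.
2. For TV this fails at a datum with a Cantor part. The optimal weight can then be an isolated point at which the cost drops to zero (Theorem 4.2).
3. For TV and $C^2$ training pairs with vanishing normal derivatives, the Huberised cost is locally Lipschitz and one-sidedly differentiable at every positive weight (Theorem 4.3).

We know of no earlier result like the first in more than one dimension. The same question has a substantial history for other nonlinear operators that are bounded on Sobolev spaces, such as rearrangements [2] and maximal functions [5]. The first two results resemble the discovery of Almgren and Lieb [2] that rearrangement is continuous at some functions and not at others.

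The proof follows the level lines of the solution as the level varies. Where a level line has zero velocity, we show that it is held by an edge of the datum, and that the same edge holds the perturbed line. Elsewhere the velocity solves a Jacobi equation whose potential is a measure. At almost every level this potential is the same for the original and the perturbed problem, and it cancels from a Wronskian.

The use of level sets and the prescribed curvature problem follows [6, 8]. Second variations of that problem were used in [11] to study stability under a nondegeneracy condition. Kato's inequality and division by a positive solution are classical tools.

**Outline of the paper.** Section 2 states the learning problem and recalls the properties of level lines. Section 3 proves continuity of the solution operator. Section 4 treats stability of optimal weights, the counterexample and the optimality condition.

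## 2. Problem statement and level lines

### 2.1. Formal statement

Let $\Omega\subset\mathbb R^2$ be an open rectangle. For $u\in BV(\Omega)$ we write $Du=\nabla u\,dx+D^su$ and $\|u\|_{BV}=\|u\|_{L^1}+|Du|(\Omega)$. The space $SBV$ consists of the functions whose derivative has no Cantor part [3]. For a measure, $\|\cdot\|$ is the total variation norm.

For $\alpha,\beta>0$, let $S_\alpha f$ and $S_{\alpha,\beta}f$ be the minimisers of $\frac12\|u-f\|_{L^2}^2+R(u)$ with, respectively,
$$
R(u)=\alpha|Du|(\Omega),\qquad
R(u)=\min_{v\in BV^2(\Omega)}\ \alpha|D(u-v)|(\Omega)+\beta|D\nabla v|(\Omega).
$$
Here $BV^2=\{v\in W^{1,1}:\nabla v\in BV\}$.

For $\gamma\in(0,\infty]$, the Huber function $|p|_\gamma$ equals $\frac\gamma2|p|^2$ if $|p|<1/\gamma$ and $|p|-\frac1{2\gamma}$ otherwise. Given $f_0\in BV(\Omega)$, the total variation cost of [13, 14] is
$$
F(u)=\int_\Omega|\nabla(u-f_0)|_\gamma\,dx+|D^s(u-f_0)|(\Omega).
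$$
It is $1$-Lipschitz in $u$ and in $f_0$ for the $BV$ norm. The learning problem is to minimise the reduced cost
$$
\mathcal F(\alpha)=F(S_\alpha f),\qquad\text{or}\qquad\mathcal F(\alpha,\beta)=F(S_{\alpha,\beta}f).
$$

Four reflected copies of $\Omega$ form a flat torus $\mathbb T$. By uniqueness, TV denoising on $\mathbb T$ of the even extension of $f$ gives the even extension of $S_\alpha f$. Even extension preserves $SBV$ and multiplies $BV$ norms by four. We may therefore study $S_\alpha$ on $\mathbb T$. We also use the standard facts
$$
S_\alpha f=\alpha S_1(f/\alpha),\qquad
\|S_\alpha f-S_\alpha\tilde f\|_{L^p}\le\|f-\tilde f\|_{L^p}\quad(p=2,\infty).\tag{2.1}
$$

### 2.2. Level lines

Let $P$ denote perimeter on $\mathbb T$. We need two classical results.

**Level sets** [6, 7]. If $u=S_\alpha f$, then for every $t$ the sets $\{u>t\}$ and $\{u\ge t\}$ are the smallest and largest minimisers of
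$$
\alpha P(E)+\int_E(t-f)\,dx.\tag{2.2}
$$
We call $t$ *simple* if $|\{u=t\}|=0$. The minimiser is then unique. All but countably many levels are simple. Comparison with the empty set bounds the perimeter of a minimiser by $\|t-f\|_{L^1}/\alpha$.

**Regularity** [19, Chapters 21, 26 and 28]. Fix $\Lambda$, and consider the sets that minimise $P(E)-\int_Eg$ for some $g$ with $\|g\|_\infty\le\Lambda$. The boundary of each consists of finitely many disjoint closed $C^1$ curves. If such sets converge in $L^1$ to such a set, their boundaries converge in $C^1$.

Let $f\in BV\cap L^\infty$ and let $E$ minimise (2.2). Around the components of $\partial E$ choose disjoint annular charts with smooth coordinates
$$
(s,y)\in\mathbb S\times(-y_0,y_0),\qquad\mathbb S=\mathbb R/\mathbb Z,
$$
in which $dx=ds\,dy$ and $E=\{y<Y(s)\}$. To construct them, flow a nearby smooth curve along a smooth transversal field and reparametrise $y$. By regularity, every minimiser that is close to $E$ in $L^1$, with a common bound $\Lambda$, is bounded by exactly one graph in each chart.

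The length of a graph is $\int\ell(s,Y,Y')\,ds$, where $\ell(s,y,p)$ is smooth and $A:=\ell_{pp}>0$. Its curvature is
$$
\kappa[Y]=-(\ell_p)'+\ell_y=-A(s,Y,Y')Y''+B(s,Y,Y'),
$$
with $B$ smooth.

Put $f_s=f(s,\cdot)$. For almost every $s$ this function is in $BV$, and it is in $SBV$ if $f$ is. Moreover $D_yf=\int Df_s\,ds$ and $|D_yf|=\int|Df_s|\,ds$; see [3, §3.11]. Varying $Y$ upwards and downwards in (2.2) shows that $Y\in W^{2,\infty}$ and
$$
f_s(Y(s)+)\ \le\ \alpha\kappa[Y](s)+t\ \le\ f_s(Y(s)-)\qquad\text{for a.e. }s.\tag{2.3}
$$

## 3. Continuity of the solution operator

**Theorem 3.1.** *Let $f\in SBV(\Omega)\cap L^\infty(\Omega)$, and let $f_n\in BV(\Omega)$ satisfy*
$$
\|f_n-f\|_{BV}\to0,\qquad\sup_n\|f_n\|_\infty<\infty.
$$
*If $(\alpha_n,\beta_n)\to(\alpha,\beta)\in(0,\infty)^2$, then*
$$
\|S_{\alpha_n}f_n-S_\alpha f\|_{BV}\to0,\qquad
\|S_{\alpha_n,\beta_n}f_n-S_{\alpha,\beta}f\|_{BV}\to0.
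$$

The ICTV case will follow from the TV case. For TV we work on $\mathbb T$ and, by (2.1), take $\alpha_n=\alpha=1$. Write $u=S_1f$, $u_n=S_1f_n$, $E_t=\{u>t\}$ and $E^n_t=\{u_n>t\}$.

### 3.1. The velocity of level lines

Fix a simple level $t_*$. By compactness and uniqueness, $E_t$ and $E^n_t$ converge to $E_{t_*}$ as $t\to t_*$ and $n\to\infty$. Hence there is an open interval $I\ni t_*$ such that, for large $n$, all these sets with $t\in I$ are described by the charts of $E_{t_*}$.

Fix one chart, and call the graphs $Y_t$ and $Y^n_t$. They are uniformly bounded in $W^{2,\infty}$, and are nonincreasing and right-continuous in $t$. For every simple $t\in I$,
$$
Y_{t'}\to Y_t,\quad Y^n_{t'}\to Y_t\quad\text{in }C^1\qquad(t'\to t,\ n\to\infty).\tag{3.1}
$$
Set $H_t=\kappa[Y_t]+t$, and define $H^n_t$ likewise. Let
$$
U(s,y)=\inf\{t\in I:Y_t(s)\le y\},
$$
with value $\sup I$ if this set is empty. For $t\in I$, we have $U(s,y)\le t$ exactly when $Y_t(s)\le y$.

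Let $t<t'$ and $d=Y_t-Y_{t'}\ge0$. For almost every $s$, the definition of $H$ and (2.3) give
$$
\kappa[Y_t]-\kappa[Y_{t'}]=t'-t+H_t-H_{t'},\qquad
|H_t-H_{t'}|\le|Df_s|([Y_{t'},Y_t]).\tag{3.2}
$$
Since $d'=d''=0$ almost everywhere on $\{d=0\}$,
$$
H_{t'}-H_t=t'-t\qquad\text{a.e. on }\{d=0\}.\tag{3.3}
$$
The curvature difference is $-Ad''+O(|d|+|d'|)$. Interpolating $\|d'\|_{L^1}$ between $\|d\|_{L^1}$ and $\|d''\|_{L^1}$, we obtain on any arc $K$, or on $K=\mathbb S$,
$$
\|d\|_{W^{2,1}(K)}\le C_K\Big(t'-t+\|d\|_{L^1(K)}+\int_{K\cap\{d>0\}}|Df_s|([Y_{t'},Y_t])\,ds\Big).\tag{3.4}
$$
These formulas also hold for $f_n$, with the same constants.

**Lemma 3.1.** *For almost every $t\in I$, the quotients $(Y_t-Y_{t+\tau})/\tau$ converge in $H^1(\mathbb S)$, as $\tau\to0$, to a function $\Psi_t\ge0$ with $\Psi_t'\in BV(\mathbb S)$. The same holds for $Y^n$, with limit $\Psi^n_t$.*

*Proof.* Take a partition $t_0<\dots<t_m$ in $I$. For fixed $s$, the nondegenerate intervals $[Y_{t_{j+1}}(s),Y_{t_j}(s)]$ cover each point at most twice. Summing (3.4) shows that $t\mapsto Y_t$ has bounded variation in $W^{2,1}(\mathbb S)$. It is therefore differentiable almost everywhere as a map into the Hilbert space $H^1(\mathbb S)$. Wherever its $W^{2,1}$-variation has a finite derivative, the quotients are also bounded in $W^{2,1}$. ∎

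In particular the quotients converge uniformly and $\Psi_t$ is Lipschitz. The absolutely continuous part of the measure $-D_tY$ on $\mathbb S\times I$ is $\Psi\,ds\,dt$.

### 3.2. Edges

Let $Z=\{(s,t):\Psi_t(s)=0\}$, where only the levels of Lemma 3.1 are considered.

**Lemma 3.2.** *For almost every $(s,t)\in Z$, the function $t'\mapsto Y_{t'}(s)$ is constant near $t$.*

*Proof.* By the preceding proof, $D_tY''$ is a finite measure. Disintegrating in $t$ and testing with smooth functions of $s$ shows that it is the sum of $-\Psi_t''\otimes dt$ and a measure carried by a null set of levels. Its Lebesgue density at $(s,t)$ is therefore the density of $-\Psi_t''$ at $s$. This vanishes almost everywhere on $Z$, because the $BV$ function $\Psi_t'$ vanishes almost everywhere on $\{\Psi_t=0\}$.

Thus the difference quotients in $t$ of $Y$, $Y'$ and $Y''$ all tend to zero in measure on $Z$. By (3.2),
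$$
(H_{t+\tau}-H_t)/\tau\to1\qquad\text{in measure on }Z.\tag{3.5}
$$

Let $Z'$ be the part of $Z$ where $Y_t(s)$ is not a jump point of $f_s$. Fix $s$ with $f_s\in SBV$, and let $Z'_s$ be the corresponding section. The set $\{Y_t(s):t\in Z_s'\}$ is Lebesgue-null, since it consists of critical values. It contains no jump point, so it is also $|Df_s|$-null.

Consider the monotone function
$$
\varphi(t)=|Df_s|([Y_t(s),y_0)).
$$
The measure $D\varphi$ is the image of $|Df_s|$ under $U(s,\cdot)$. For $t\in Z_s'$, continuity of $Y_\cdot(s)$ at $t$ shows that $U(s,y)=t$ only if $y=Y_t(s)$. Hence $D\varphi(Z'_s)=0$, and $\varphi'=0$ almost everywhere on $Z'_s$.

On $Z'$, (3.2) gives $|H_{t+\tau}-H_t|\le\varphi(t+\tau)-\varphi(t)$ for $\tau>0$. Together with (3.5) this forces $|Z'|=0$. At the remaining points, $Y_t(s)$ belongs to the countable jump set of $f_s$. The preimage of each such value is an interval, and the endpoints of these intervals form a countable set. ∎

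**Lemma 3.3.** *The measure of $\{(s,t)\in Z:Y^n_t(s)\ne Y_t(s)\}$ tends to zero.*

*Proof.* Fix a simple level $t$ and a small $\delta>0$. Put
$$
J=\{s:Y_{t-\delta}(s)=Y_{t+\delta}(s)\},\qquad d_n=Y^n_t-Y_t.
$$
By Lemma 3.2 and dominated convergence, it suffices to prove $|J\cap\{d_n\ne0\}|\to0$.

By (2.3) and (3.3), for almost every $s$,
$$
f_s(Y_t+)+\delta1_J\le H_t\le f_s(Y_t-)-\delta1_J.
$$
Define
$$
e_n(s)=\|(f_n-f)_s\|_\infty+|Df_s|\big(\{y:0<|y-Y_t(s)|\le|d_n(s)|\}\big).
$$
Then $e_n\to0$ in $L^1(\mathbb S)$. For the first term this follows from the one-dimensional embedding of $BV$ in $L^\infty$, and for the second from dominated convergence.

Where $d_n>0$, (2.3) gives $H^n_t\le f_s(Y_t+)+e_n$. Where $d_n<0$, it gives $H^n_t\ge f_s(Y_t-)-e_n$. Therefore
$$
(H^n_t-H_t)\operatorname{sgn}d_n\le e_n-\delta1_{J\cap\{d_n\ne0\}}.
$$
By (3.1), $H^n_t-H_t=-A(s,Y_t,Y_t')d_n''+o(1)$ in $L^\infty$. Divide by $A$ and integrate. Kato's inequality $\int_{\mathbb S}d_n''\operatorname{sgn}d_n\le0$ gives the claim. ∎

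### 3.3. The absolutely continuous part

The next lemma excludes fine staircases in the perturbed solutions.

**Lemma 3.4.** $\displaystyle\int_I\int_{\mathbb S}(\Psi_t-\Psi^n_t)_+\,ds\,dt\to0.$

*Proof.* **Step 1: good levels.** The jump set of $f$ is covered, up to zero length, by countably many $C^1$ curves. Points with vertical tangent do not contribute to $D_yf$. Since $f\in SBV$, for each $N$ there is a measure
$$
M_N=G_N(s,y)\,ds\,dy+\sum_ic_{N,i}(s)\,\delta_{h_{N,i}(s)}(dy)\,ds,
\qquad\|D_yf-M_N\|\le4^{-N}.
$$
Here the sum is finite, $G_N$ is continuous, each $h_{N,i}$ is $C^1$ on an open arc, and $c_{N,i}$ is continuous with compact support in that arc. Define the finite measure
$$
\varrho=|D_yf|+\sum_N2^N|D_yf-M_N|.
$$

Call $t_0$ *good* if:

- it is simple, satisfies Lemma 3.1, and is a Lebesgue point of $t\mapsto\Psi_t\in L^1(\mathbb S)$;
- $\varrho(\{|U-t_0|\le\delta\})=O(\delta)$ as $\delta\downarrow0$;
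- no graph $h_{N,i}$ meets $Y_{t_0}$ tangentially at a point where $\Psi_{t_0}>0$.

Almost every level is good. The first two properties follow from Lebesgue's differentiation theorem. For the third, suppose that $h$ is tangent to $Y_{t_0}$ at $s_0$ and that $\Psi_{t_0}(s_0)>0$. Uniform convergence of the quotients gives
$$
U(s,h(s))=t_0+o(|s-s_0|).
$$
So $t_0$ is a critical value of $s\mapsto U(s,h(s))$. For any real function of one variable, the image of the set where the derivative exists and vanishes is null [22].

Fix a good $t_0$. In Steps 1–4 we write $Y=Y_{t_0}$ and $\Psi=\Psi_{t_0}$, and evaluate the derivatives of $\ell$ along $Y$. For $\varepsilon>0$ put
$$
\chi=\min\{1,(\Psi/\varepsilon-1)_+\},\qquad
\omega(\varepsilon)=2\varepsilon+\Big(\int\Psi\Big)^{1/2}\Big(\int A\Psi^2\chi'^2\Big)^{1/2}.
$$
Since $\int\Psi^2\chi'^2\le4\int_{\{\varepsilon<\Psi<2\varepsilon\}}\Psi'^2$, we have $\omega(\varepsilon)\to0$ as $\varepsilon\to0$. Choose $K\subset\{\Psi>0\}$, either a finite union of closed arcs or all of $\mathbb S$, whose interior contains $\{\Psi\ge\varepsilon\}$.

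**Step 2: linearisation.** Let $n_k\to\infty$, $t_k\to t_0$ and $\tau_k\downarrow0$. Set
$$
Y_k^+=Y^{n_k}_{t_k},\qquad Y_k^-=Y^{n_k}_{t_k+\tau_k},\qquad w_k=(Y_k^+-Y_k^-)/\tau_k,
$$
and
$$
\Sigma_k=\{(s,y):s\in K,\ w_k(s)>0,\ Y_k^-(s)\le y\le Y_k^+(s)\}.
$$
Assume that
$$
|\Sigma_k|+\varrho(\Sigma_k)=O(\tau_k),\qquad
|D_y(f_{n_k}-f)|(\Sigma_k)=o(\tau_k),\qquad
|K\cap\{w_k=0\}|\to0.\tag{3.6}
$$
By (3.4), $w_k$ is bounded in $W^{2,1}(K)$. A subsequence converges in $H^1(K)$, hence uniformly, to a Lipschitz function $w\ge0$.

Introduce the second variation of length,
$$
a(w,\eta)=\int\big(Aw'\eta'+\ell_{py}(w\eta)'+\ell_{yy}w\eta\big)\,ds,
$$
and the following measure on $K$:
$$
V_N=G_N(s,Y(s))\,ds+\sum_i\sum_{s:\,h_{N,i}(s)=Y(s)}\frac{c_{N,i}(s)}{|h_{N,i}'(s)-Y'(s)|}\,\delta_s.
$$
By transversality, only finitely many terms are nonzero. We claim that, for every Lipschitz $\eta$ supported in the interior of $K$,
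$$
\Big|a(w,\eta)-\int\eta\,ds-\int w\eta\,dV_N\Big|\le C2^{-N}\|\eta\|_\infty,\tag{3.7}
$$
with $C$ independent of $N$.

Test the identity in (3.2) for $Y_k^\pm$ with $\eta/\tau_k$. By (3.1), its left side tends to $a(w,\eta)$. Let $H_k^\pm$ be the functions $H$ belonging to $Y_k^\pm$. By (3.3), the right side equals
$$
\int_{\{w_k>0\}}\Big(1+\frac{H_k^+-H_k^-}{\tau_k}\Big)\eta\,ds.
$$
The first term tends to $\int\eta$ by (3.6).

By (2.3), $H_k^+-H_k^-$ is the $D(f_{n_k})_s$-measure of $(Y_k^-,Y_k^+)$, plus a fraction of the atom at each endpoint. Fix $N$. For large $k$, the curves $Y_k^\pm$ meet each $h_{N,i}$ at finitely many points over $K\cap\operatorname{supp}c_{N,i}$. So for almost every $s\in K$, the slice $(M_N)_s$ has no atom at either endpoint. Consequently,
$$
\Big|\int_{\{w_k>0\}}(H_k^+-H_k^-)\eta\,ds-\int_{\Sigma_k}\eta\,dM_N\Big|
\le\|\eta\|_\infty|D_yf_{n_k}-M_N|(\Sigma_k)
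\le\|\eta\|_\infty(C2^{-N}+o(1))\tau_k.
$$
Near a transversal crossing $s_0$ of $h=h_{N,i}$ and $Y$, the set $\{Y_k^-\le h\le Y_k^+\}$ is an interval shrinking to $s_0$. Its length is
$$
\tau_k\,\frac{w(s_0)+o(1)}{|h'(s_0)-Y'(s_0)|}.
$$
Hence $\tau_k^{-1}\int_{\Sigma_k}\eta\,dM_N\to\int w\eta\,dV_N$. This proves (3.7).

**Step 3: elimination of the potential.** Step 2 also applies with $f$ in place of $f_{n_k}$ and with $t_k=t_0$. In that case (3.6) holds because $t_0$ is good and $\Psi>0$ on $K$. Thus $\Psi$ satisfies (3.7), with the same measures $V_N$.

Let $\zeta$ be Lipschitz and supported in the interior of $K$. Test the inequality for $w$ with $\Psi\zeta$, and the one for $\Psi$ with $w\zeta$. On subtraction, $V_N$ and the lower-order terms of $a$ cancel. Letting $N\to\infty$ and writing $\theta=w/\Psi$, we obtain
$$
\int A\Psi^2\theta'\zeta'+\int\Psi(\theta-1)\zeta=0.
$$
Put $v=(1-\theta)_+\in[0,1]$ and take $\zeta=-\chi^2v$. Since $v'(\chi^2v)'=((\chi v)')^2-\chi'^2v^2$, it follows that
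$$
\int\Psi\chi^2v^2\le\int A\Psi^2\chi'^2.
$$
Where $\chi<1$ we have $\Psi<2\varepsilon$. By the Cauchy–Schwarz inequality, every sequence satisfying (3.6) therefore obeys
$$
\liminf_k\int_{\mathbb S}(\Psi-w_k)_+\,ds\le\omega(\varepsilon).\tag{3.8}
$$

**Step 4: averaging over levels.** We prove that
$$
\lim_{\delta\downarrow0}\limsup_{n\to\infty}\frac1\delta\int_{t_0}^{t_0+\delta}\int_{\mathbb S}(\Psi-\Psi^n_t)_+\,ds\,dt=0.\tag{3.9}
$$
Suppose that the upper limit exceeds $2c_0>0$ along a sequence $\delta_k\downarrow0$. Fix $\varepsilon$ with $\omega(\varepsilon)<c_0$, and a corresponding $K$. The slab
$$
\Pi_k=\{(s,y):s\in K,\ Y_{t_0+4\delta_k}(s)<y<Y_{t_0-\delta_k}(s)\}
$$
satisfies $|\Pi_k|+\varrho(\Pi_k)\le C\delta_k$.

For large $k$, choose $n_k\ge k$ such that:

- the average in (3.9) exceeds $2c_0$;
- $\|D_y(f_{n_k}-f)\|\le\delta_k^2$;
- over $K$, every graph $Y^{n_k}_t$ with $t_0\le t\le t_0+2\delta_k$ lies in $\Pi_k$.

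The last condition holds for all large $n$. To see this, apply (3.1) at $t_0$ and at a simple level in $(t_0+2\delta_k,t_0+3\delta_k)$, and use $\Psi>0$ on $K$.

By dominated convergence, there is $\tau_k<\delta_k$ such that the average still exceeds $2c_0$ when $\Psi^{n_k}_t$ is replaced by
$$
w_k^t=(Y^{n_k}_t-Y^{n_k}_{t+\tau_k})/\tau_k.
$$
It follows that $\int(\Psi-w_k^t)_+>c_0$ for a proportion at least $c_0/\|\Psi\|_\infty$ of the levels $t\in(t_0,t_0+\delta_k)$.

Let $\Sigma_k^t\subset\Pi_k$ be the strip of Step 2 for the level $t$. By monotonicity, each point belongs to $\Sigma_k^t$ for a set of $t$ of measure at most $2\tau_k$. Hence the average over $t$ of $(|\Sigma_k^t|+\varrho(\Sigma_k^t))/\tau_k$ is bounded. Likewise, the average of $|D_y(f_{n_k}-f)|(\Sigma_k^t)/\tau_k$ is at most $2\delta_k$.

It remains to average the third quantity in (3.6). If $w_k^t(s)=0$, then $t$ lies in a nondegenerate subinterval of $[t_0,t_0+2\delta_k]$ on which $Y^{n_k}_\cdot(s)$ is constant. Apply (2.3) and (3.3) at rational levels. For almost every $s$, the length of each such interval is at most the size of the jump of $(f_{n_k})_s$ at that height.

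Fix $N$ and let $k$ be large. Transversality, again applied at rational levels, shows that $(M_N)_s$ has no atom at any such height, for almost every $s\in K$. Therefore
$$
\frac1{\delta_k}\int_{t_0}^{t_0+\delta_k}|K\cap\{w_k^t=0\}|\,dt
\le\frac{|D_yf_{n_k}-M_N|(\Pi_k)}{\delta_k}\le\delta_k+C2^{-N}.
$$
Since $N$ is arbitrary, this average tends to zero.

Markov's inequality now yields levels $t_k$ for which (3.6) holds and $\int(\Psi-w_k^{t_k})_+>c_0$. This contradicts (3.8) and proves (3.9).

**Step 5: conclusion.** The functions $g_n(t)=\int(\Psi_t-\Psi^n_t)_+\,ds$ are dominated by $\int\Psi_t\,ds\in L^1(I)$. They are therefore relatively weakly compact in $L^1(I)$. By (3.9), any weak cluster point vanishes at each of its Lebesgue points that is a good level. Hence $\int_Ig_n\to0$. ∎

### 3.4. Proof of Theorem 3.1

Define
$$
\Theta(s,t)=(s,Y_t(s)),\qquad\mu=\Theta_\#(ds\,dt),
$$
and define $\Theta^n$ and $\mu_n$ likewise. By (3.1), $\Theta^n\to\Theta$ almost everywhere. In the coordinates of the chart,
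$$
\int_ID1_{E_t}\,dt=\Theta_\#\big((Y_t',-1)\,ds\,dt\big).\tag{3.10}
$$

**The vertical derivative.** We show that $\|\mu_n-\mu\|\to0$. By Lemma 3.4, the nonnegative measures
$$
-D_tY^n-\min(\Psi,\Psi^n)\,ds\,dt
$$
converge weakly* to the singular part of $-D_tY$. They dominate $(\Psi^n-\Psi)_+\,ds\,dt$. Thus $\Psi^n\to\Psi$ in $L^1(L)$ for every compact $L\subset\mathbb S\times I$ that is null for this singular part.

By Lusin's theorem, we can exhaust $\{\Psi>0\}$, up to a null set, by such sets $L$ on which $\Theta$ and $\Psi$ are continuous. The map $\Theta$ is injective on $L$. So there is a continuous function $q$ on the chart, bounded above and away from zero, with $q\circ\Theta=\Psi$ on $L$.

The change of variables formula for monotone functions gives
$$
\Theta^n_\#(\Psi^n1_L\,ds\,dt)=m_n\,ds\,dy\quad\text{with }0\le m_n\le1,
\qquad
\Theta_\#(\Psi1_L\,ds\,dt)=1_{\Theta(L)}\,ds\,dy.
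$$
The functions $m_n$ converge weakly* to $1_{\Theta(L)}$. They take values in $[0,1]$ and the limit is an indicator, so they converge in $L^1$. Also,
$$
\big\|q\,\Theta^n_\#(1_L\,ds\,dt)-m_n\,ds\,dy\big\|\le\int_L|q\circ\Theta^n-\Psi^n|\to0.
$$
Dividing by $q$ shows that the part of $\mu_n$ coming from $L$ converges in norm to the corresponding part of $\mu$. Lemma 3.3 gives the same for $Z$. The rest of $\mathbb S\times I$ has arbitrarily small measure, so $\|\mu_n-\mu\|\to0$.

**The horizontal derivative.** A nonnegative periodic function satisfies $d'^2\le2\|d''\|_\infty d$. Apply this to differences of the ordered graphs $Y_t$. It shows that $Y_t'(s)=p(\Theta(s,t))$ for a bounded uniformly continuous function $p$, which we extend to the chart. Then
$$
\big\|\Theta^n_\#((Y^n_t)'\,ds\,dt)-p\mu_n\big\|\le\iint|(Y^n_t)'-p\circ\Theta^n|\to0.
$$
Hence both components in (3.10) converge in norm.

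**The TV case.** This argument applies in every chart and on every subinterval of $I$. Finitely many disjoint intervals of this kind cover the common bounded range of the $u_n$, apart from a set of levels of arbitrarily small measure. The perimeters of the level sets are uniformly bounded, and $Du=\int D1_{E_t}\,dt$. Thus $\|Du_n-Du\|\to0$. Convergence in $L^1$ follows from (2.1).

**The ICTV case.** Return to $\Omega$ and let $u_n=S_{\alpha_n,\beta_n}f_n$. The regularisers differ from their limit by factors tending to one. By strong convexity, $u_n\to S_{\alpha,\beta}f$ in $L^2$.

Let $v_n$ be an optimal second-order component with zero mean. Then
$$
u_n=v_n+S_{\alpha_n}(f_n-v_n).
$$
The energy bounds $\|u_n\|_{L^2}$, $|D(u_n-v_n)|(\Omega)$ and $|D\nabla v_n|(\Omega)$. By Poincaré's inequality and interpolation, $v_n$ is bounded in $BV^2(\Omega)$.

On a planar rectangle, $BV^2$ embeds continuously in $L^\infty$ and compactly in $W^{1,1}$. Every subsequence therefore has a further subsequence along which $v_n\to v$ in $W^{1,1}$. Along it, $f_n-v_n$ is uniformly bounded and converges in $BV$ to $f-v\in SBV\cap L^\infty$. The TV case shows that $u_n$ converges in $BV$ along this subsequence, and the limit must be $S_{\alpha,\beta}f$. ∎

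## 4. The learning problem

### 4.1. Stability of optimal weights

The next theorem allows the training pair and the set of candidate weights to be approximated together. It covers, for example, searches on finer and finer grids.

**Theorem 4.1.** *Consider TV or ICTV denoising, with $\gamma\in(0,\infty]$. Let $f_n,f$ be as in Theorem 3.1, and let $f_{0,n}\to f_0$ in $BV(\Omega)$. Denote the reduced costs by $\mathcal F_n$ and $\mathcal F$, and let $\mathcal A$ be a nonempty compact set of positive weights. Then $\mathcal F$ is continuous on $\mathcal A$, and $\mathcal F_n\to\mathcal F$ uniformly there.*

*Suppose also that closed sets $\mathcal A_n\subset\mathcal A$ converge to $\mathcal A$ in Hausdorff distance, and that $a_n$ minimises $\mathcal F_n$ on $\mathcal A_n$. Then $\mathcal F_n(a_n)\to\min_{\mathcal A}\mathcal F$, and every cluster point of $(a_n)$ minimises $\mathcal F$ on $\mathcal A$. Along the corresponding subsequence, the reconstructions converge in $BV$.*

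*Proof.* By Theorem 3.1 and the Lipschitz property of $F$, we have $\mathcal F_n(b_n)\to\mathcal F(b)$ whenever $b_n\to b$ in $\mathcal A$. This also holds along subsequences and for constant sequences of training pairs. Continuity and uniform convergence follow.

Given $b\in\mathcal A$, choose $b_n\in\mathcal A_n$ tending to $b$ and pass to the limit in $\mathcal F_n(a_n)\le\mathcal F_n(b_n)$. This proves the claims about minimisers and minimum values. The last claim is Theorem 3.1. ∎

### 4.2. Images with a Cantor part

**Theorem 4.2.** *Let $\Omega=(0,\pi)\times(0,5)$ and $\gamma\in(0,\infty]$. There are a nonconstant $f_0\in BV(\Omega)\cap C(\overline\Omega)$ and $\xi\in C^\infty(\overline\Omega)$ with the following property. For every $\alpha_0>0$, TV denoising of $f=f_0+\alpha_0\xi$ satisfies*
$$
\mathcal F(\alpha_0)=0,\qquad
\mathcal F(\alpha)\ge|Df_0|(\Omega)\quad\text{for all }\alpha\in(0,\infty)\setminus\{\alpha_0\}.
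$$
*The lower bound is the cost of a constant image.*

*Proof.* Let $c$ be the ternary Cantor function on $[2,3]$, extended by constants. It is Hölder continuous with exponent $\log2/\log3>1/2$. Choose $\omega\in C_c^\infty((1,4);[0,1])$ equal to one near $[2,3]$. Set
$$
\rho(x)=x_2-\cos x_1,\qquad f_0=c\circ\rho,\qquad
z=\omega(\rho)\frac{\nabla\rho}{|\nabla\rho|},\qquad\xi=-\operatorname{div}z.
$$
The field $z$ has zero normal component on $\partial\Omega$. It satisfies $|z|\le1$ and $z\cdot Df_0=|Df_0|$. Thus $\xi$ is a subgradient of the total variation at $f_0$, and $S_{\alpha_0}f=f_0$.

Let $\mathcal C\subset\Omega$ be the preimage of the Cantor set under $\rho$. It is Lebesgue-null and carries $Df_0$. Near $\mathcal C$,
$$
\operatorname{div}z=k(x_1):=\frac{\cos x_1}{(1+\sin^2x_1)^{3/2}},\qquad k'<0\text{ on }(0,\pi).
$$

Fix $\alpha\ne\alpha_0$. We claim that each level line of $S_\alpha f$ meets $\mathcal C$ in a set of zero length. Such a line is $C^2$, because $f$ is continuous and $\alpha\kappa=f-t$. Parametrise it by arclength as $x(\sigma)$, and put $r=\rho\circ x$.

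The Cantor set is null, so $r'=r''=0$ at almost every $\sigma$ with $x(\sigma)\in\mathcal C$. At these points the line has second-order contact with a level curve of $\rho$. In particular, $x_1'\ne0$ and $\kappa=\pm k(x_1)$. If the claim fails, then for one choice of sign,
$$
c(r(\sigma))-t=(\alpha_0\pm\alpha)\,k(x_1(\sigma))
$$
on a set of such points with positive measure.

Take a non-isolated point $\sigma$ of this set. Since $r(\sigma')-r(\sigma)=O(|\sigma'-\sigma|^2)$, the left side has derivative zero at $\sigma$. The right side has nonzero derivative. This contradiction proves the claim.

By the coarea formula, $|DS_\alpha f|(\mathcal C)=0$. Hence
$$
\mathcal F(\alpha)\ge|D^s(S_\alpha f-f_0)|(\mathcal C)=|Df_0|(\Omega).\qquad∎
$$

**Remark 4.1.** Theorem 3.1 has no modulus of continuity that depends only on the weights and on the $BV$ and $L^\infty$ norms of the data, even for smooth data. Indeed, let $f^\varepsilon$ be a mollification of the even extension of the datum above. Lower semicontinuity gives
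$$
\liminf_{\varepsilon\to0}\|S_\alpha f^\varepsilon-S_{\alpha_0}f^\varepsilon\|_{BV}\ge|Df_0|(\Omega)
\qquad\text{for every positive }\alpha\ne\alpha_0.
$$

### 4.3. Optimality condition

**Theorem 4.3.** *Let $\gamma<\infty$, and let $f,f_0\in C^2(\overline\Omega)$ have vanishing normal derivatives on $\partial\Omega$. For TV denoising, $\mathcal F$ is locally Lipschitz on $(0,\infty)$ and has left and right derivatives at every $\alpha>0$. In particular, every locally optimal $\bar\alpha>0$ satisfies*
$$
\mathcal F'_-(\bar\alpha)\le0\le\mathcal F'_+(\bar\alpha).
$$

*Proof.* The even extensions of $f$ and $f_0$ are in $C^2(\mathbb T)$. Write $\Phi=|\cdot|_\gamma$, $u_\alpha=S_\alpha f$ and $E^\alpha_t=\{u_\alpha>t\}$. By (2.1) and translation invariance, $u_\alpha$ is Lipschitz. By (2.1) again, on each compact interval of positive weights,
$$
\|u_\alpha-u_{\alpha'}\|_\infty\le M|\alpha-\alpha'|.\tag{4.1}
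$$
By the coarea formula, the cost on $\mathbb T$ is a constant plus $\int\mathcal G_\alpha(t)\,dt$, where
$$
\mathcal G_\alpha(t)=\int_{\partial E^\alpha_t}\frac{\Phi(\nabla u_\alpha-\nabla f_0)-\Phi(-\nabla f_0)}{|\nabla u_\alpha|}\,d\mathcal H^1.
$$
We consider only simple levels at which $\nabla u_\alpha$ exists and is nonzero almost everywhere on the level line. These levels have full measure, and $|\mathcal G_\alpha(t)|\le P(E^\alpha_t)$.

**Step 1: reduction to one variable per chart.** Let $E$ be any minimiser of (2.2) at $(\alpha_0,t_0)$, with graph $Y_0$ in one of its charts. The periodic Sturm–Liouville operator
$$
\mathcal L=\alpha_0\kappa'[Y_0]-f_y(s,Y_0)
$$
is nonnegative by minimality. Its kernel is therefore trivial or spanned by a positive function.

It follows that $(w,b)\mapsto(\mathcal Lw+b,\int w)$ is injective from $C^2\times\mathbb R$ to $C^0\times\mathbb R$. It is Fredholm of index zero, so it is invertible. The implicit function theorem gives $C^2$ maps $Y(r,\alpha)$ and $T(r,\alpha)$, defined on a small closed rectangle, that describe all nearby solutions of
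$$
\alpha\kappa[Y]-f(s,Y)+T=0,\qquad\int Y\,ds=r.
$$

Put $\psi=\partial_rY$ and $\lambda=-\partial_rT$. At the base point, $\mathcal L\psi=\lambda$ and $\int\psi=1$, so $\lambda=\langle\mathcal L\psi,\psi\rangle\ge0$. If $\mathcal L$ is positive, the maximum principle gives $\psi>0$. Otherwise $\lambda=0$ and $\psi$ is a positive element of the kernel. After shrinking the rectangle, $\psi>0$ throughout it. For fixed $\alpha$ the curves then foliate an annulus. Let $\nu$ be the gradient of the leaf index $r$.

By regularity and (2.3), the boundary of any minimiser near $(\alpha_0,t_0,E)$ consists of one such curve in each chart, with $T(r,\alpha)=t$ and $\lambda\ge0$. Comparison with the other curves shows that its parameter $r$ minimises $e(r,\alpha)+tr$, where
$$
e(r,\alpha)=\alpha\int\ell(s,Y,Y')\,ds-\iint_{\{y<Y\}}f,\qquad Y=Y(r,\alpha).
$$

Suppose that this minimiser is $E^\alpha_t$. Then $u_\alpha=T(r,\alpha)$ on its boundary and on the level lines at nearby levels. Hence $\nabla u_\alpha=-\lambda\nu$ on $\partial E^\alpha_t$ wherever the gradient exists, and $\lambda>0$. Since $d\mathcal H^1/|\nu|=\psi\,ds$, each chart contributes to $\mathcal G_\alpha(t)$ the amount
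$$
g(r,\alpha)=\frac1\lambda\int\big[\Phi(-\lambda\nu-\nabla f_0)-\Phi(-\nabla f_0)\big]\psi\,ds
=-\int\!\!\int_0^1\nabla\Phi(-\vartheta\lambda\nu-\nabla f_0)\cdot\nu\,\psi\,d\vartheta\,ds.
$$
The second expression defines a Lipschitz function on the whole rectangle. The first shows that $g$ is $C^1$ where $\lambda\ne0$.

**Step 2: Lipschitz continuity.** Restrict $\alpha$ and $t$ to compact intervals, with $\alpha>0$. The set of minimising triples $(\alpha,t,E)$ is compact. Cover it by finitely many of the neighbourhoods from Step 1.

The parameters $r$ of two sets in the same chart differ by at most the area of their symmetric difference. Using a Lebesgue number of the cover and the boundedness of $\mathcal G$, we get
$$
|\mathcal G_\alpha(t)-\mathcal G_{\alpha'}(t)|\le C\big(|\alpha-\alpha'|+|E^\alpha_t\triangle E^{\alpha'}_t|\big).
$$
Integration in $t$ and (4.1) prove the Lipschitz bound.

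**Step 3: intervals of levels.** Let $\alpha=\alpha_0\pm\tau$, with a fixed sign and $\tau\downarrow0$. The map $t\mapsto E^{\alpha_0}_t$ has one-sided limits everywhere, and these are minimisers. By compactness, there is a partition $t_0<\dots<t_m$ of an interval containing the range of $f$ such that a single system of charts from Step 1 applies on each $(t_i,t_{i+1})$.

Put $t^-=t_i+M\tau$ and $t^+=t_{i+1}-M\tau$. For $t^-<t<t^+$, (4.1) gives
$$
E^{\alpha_0}_{t+M\tau}\subset E^\alpha_t\subset E^{\alpha_0}_{t-M\tau}.\tag{4.2}
$$
So the same charts apply to $E^\alpha_t$ when $\tau$ is small. Let $r_\tau(t)$ be its parameter in one chart.

For almost every $t$, we have $r_\tau(t)\to r_0(t)$, and $g$ is $C^1$ near $(r_0(t),\alpha_0)$. By dominated convergence,
$$
\frac1\tau\int_{t^-}^{t^+}\big[g(r_\tau,\alpha)-g(r_\tau,\alpha_0)\big]\,dt
$$
has a limit. It remains to treat
$$
\Lambda_\tau(h)=\frac1\tau\int_{t^-}^{t^+}\big[h(r_\tau)-h(r_0)\big]\,dt
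$$
for $h=g(\cdot,\alpha_0)$. By (4.2) and monotonicity, $|\Lambda_\tau(h)|\le2M\|h'\|_{L^1}$ for every Lipschitz $h$. Piecewise affine functions are dense in $W^{1,1}$, so it suffices to consider $h(r)=(r-b)_+$.

Set $m(t)=\min_r\{e(r,\alpha)+t(r-b)\}$. This function is concave, and $m'=r_\tau-b$ almost everywhere on $(t^-,t^+)$. Thus
$$
\int_{t^-}^{t^+}(r_\tau-b)_+\,dt=\max_{[t^-,t^+]}m-m(t^-).
$$
By the minimax theorem,
$$
\max_{[t^-,t^+]}m=\min_\pi\Big\{\int e(r,\alpha)\,d\pi+t^+(\bar r-b)_+-t^-(b-\bar r)_+\Big\},
$$
where $\pi$ ranges over probability measures on the parameter interval and $\bar r$ is the mean of $\pi$.

Both $\max m$ and $m(t^-)$ are now minima, over fixed compact sets, of continuous functions with jointly continuous $\tau$-derivatives. By Danskin's theorem [4, Theorem 4.13], they have right derivatives at $\tau=0$. The same holds with $\alpha$ frozen at $\alpha_0$. Subtracting proves that $\Lambda_\tau(h)$ converges.

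**Step 4: levels near the partition points.** The remaining contributions to the difference quotient are
$$
\int_{-M}^M\big[\mathcal G_\alpha(t_i+\tau b)-\mathcal G_{\alpha_0}(t_i+\tau b)\big]\,db.\tag{4.3}
$$
Let $\mathcal M$ be the family of minimisers at $(\alpha_0,t_i)$. By submodularity of the perimeter, it is closed under unions and intersections. Every cluster point of $E^\alpha_{t_i+\tau b}$ belongs to $\mathcal M$ and minimises $\pm P(E)+b|E|$ there. Here we use the convergence of perimeters that follows from regularity.

On $\mathcal M$, this functional equals a constant plus $\int_E(b\pm(f-t_i)/\alpha_0)$. Its minimisers are therefore also closed under unions and intersections. Its minimum is concave in $b$. At each point of differentiability all minimisers have the same area, so they coincide.

Thus $E^\alpha_{t_i+\tau b}$ converges for almost every $b$. The set $E^{\alpha_0}_{t_i+\tau b}$ converges as well, by monotonicity. Apply Step 1 at these limit sets. Along any sequence $\tau\downarrow0$, the integrand in (4.3) converges almost everywhere to a limit that does not depend on the sequence. Dominated convergence completes the proof. ∎

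## Conclusion and Outlook

For bounded $SBV$ data on a rectangle and positive weights, the total variation cost of [13] is a continuous and stable learning objective for exact TV and ICTV denoising. This holds because both the edges and the smooth slopes of the reconstruction vary continuously in norm. For TV, a Cantor part in the datum can destroy this continuity.

Our argument does not cover total generalised variation, the other higher-order model in [13]. Its auxiliary vector field need not be a gradient, so the reduction to level lines is unavailable. We also leave open the endpoint $\alpha=0$, higher dimensions, and differentiability of the cost for images with edges.
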